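# EXACT RATES FOR CONVEX NEURAL PREFERENCE LEARNING WITH SAMPLED ACTIVATION PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex activation-pattern programs fit two-layer ReLU reward heads to global optimality. Under restricted eigenvalue conditions, the resulting Bradley–Terry estimator is known to attain a sparse minimax rate that is logarithmic in the number $P$ of sampled patterns. We determine its error on random designs without these conditions. The pairs of representations lie on the unit sphere in a fixed dimension $d\ge4$ and have a density bounded above and below. The reward uses a fixed number of the sampled patterns, its coefficients are suitably bounded, and one coefficient block is not aligned with its sampled direction. For all large $n$ and $P$, the squared error on the $n$ observed comparisons, under the best regularization level, has exact order

$$\min\Big\{\frac Pn,\ \ P^{-\frac1{d-1}}+n^{-\frac{d+2}{4d-1}}\Big\}.$$

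The lower bound holds even when the tuning uses the true reward. The error thus grows linearly in $P$, peaks at $n^{-1/d}$, and descends to a plateau, while a cardinality-constrained estimator attains $O(\log n/n)$ throughout. The plateau is also the exact rate of optimally tuned weight decay, at sufficient width, for a bounded two-neuron reward whose weights grow with $n$.

## 1 INTRODUCTION

A reward model turns pairwise judgments into numerical reward differences. When the reward head is a two-layer ReLU network with weight decay, training can be written as a convex program over activation patterns (Pilanci & Ergen, 2020). Anonymous (2026) analyzes this program under the Bradley–Terry loss, with patterns generated by random directions. For rewards supported on $s$ of $P$ patterns, that work obtains the minimax rate $s[d+\log(P/s)]/n$ under restricted eigenvalue conditions, and it discusses an extension to the full pattern collection. Those conditions are stated in a norm induced by the activation cones, and the cones shrink as data accumulate.

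Narrow cones have been studied as an obstacle to optimization. Mishkin et al. (2022) show that decomposing a vector within a cone can inflate its norm without bound, and Kim & Pilanci (2024) control this inflation for Gaussian data with $n\asymp d$. Statistical guarantees have relied on other structure. Wang et al. (2022) prove recovery under isometry conditions, and Akiyama & Suzuki (2023) obtain fast rates for well-conditioned teacher networks. For targets of bounded total weight on a domain of dimension $d-1$, weight decay attains $n^{-(d+2)/(2d+1)}$ up to logarithms (Parhi & Nowak, 2023; Yang & Zhou, 2024). Pattern sparsity and bounded margins, however, do not bound the total weight.

The closest lower bounds concern other convex estimators. Zhang et al. (2017) construct a sparse linear design on which coordinate-separable convex penalties incur error of order $n^{-1/2}$ under every tuning. Guntuboyina et al. (2020) identify the separation of oppositely signed knots as a condition for fast rates in trend filtering. Neither determines the behavior of the activation-pattern program on an ordinary random design. This leads to our question: *if the true patterns have been sampled and the penalty is tuned perfectly, how accurate is the convex estimator?*

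We answer this question up to constants for spherical designs with bounded densities in fixed dimension $d\ge4$. The lower bound applies to each sparse reward with suitably bounded coefficients and one non-aligned block. It holds simultaneously over all regularization levels, and a deterministic choice matches it. For $P\le n^{1-1/d}$, no tuning improves on the rate of the unpenalized estimator. With all patterns, the error is of order $n^{-(d+2)/(4d-1)}$, which is slower than $n^{-1/2}$. The design conditions of Anonymous (2026) therefore cannot be removed by a sharper analysis or a different calibration.

## 2 Convex neural preference learning on a random design

### 2.1 Preference model and reward class

Fix $d\ge4$ and write $D=d-1$. Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, with uniform probability measure $\nu$. Comparison $i$ consists of representations $x_i,x_i'\in\mathbb S$ and a label $Y_i\in\{-1,+1\}$. Define $\Delta f(x,x')=f(x)-f(x')$. We also write $\Delta f\in\mathbb R^n$ for its values on the sample, and use the inner product $\langle a,b\rangle_n=n^{-1}a^\top b$ with norm $\|\cdot\|_n$. The true margins are $\eta^\star=\Delta r^\star$. The labels are conditionally independent, with

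$$\mathbb P(Y_i=y)=\sigma(y\eta_i^\star),\qquad \sigma(t)=(1+e^{-t})^{-1}.$$

**Assumption 1** (Design). *The pairs $(x_i,x_i')$ are i.i.d. from a law $Q$ whose density with respect to $\nu\otimes\nu$ lies in $[1/B,B]$. The directions $g_1,\dots,g_P$ are i.i.d. from $\nu$ and independent of the pairs.*

The correlated Gaussian pairs in the synthetic experiments of Anonymous (2026) satisfy this assumption once each representation is normalized. Uniform and Gaussian directions generate the same patterns. We allow $P=\infty$.

**Assumption 2** (Sparse reward). *For fixed $s\ge1$ and $M>0$,*

$$r^\star=\sum_{p=1}^s r_p,\qquad r_p(x)=u_p^\top x\,\mathbf 1\{g_p^\top x\ge0\},\qquad \sum_{p=1}^s\|u_p\|_2\le M/4,$$

*where $u_1,\dots,u_s$ may depend on $g_1,\dots,g_s$ only.*

**Assumption 3** (Non-aligned block). *Let $a^\perp=a-(a^\top g_1)g_1$. For a fixed $\alpha>0$, we have $\|u_1^\perp\|_2\ge\alpha$.*

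Assumption 3 says that $r_1$ jumps across its activation boundary. It is needed only for the lower bound.

### 2.2 The convex estimator

Let $\rho_a(x)=(a^\top x)_+$. The activation cone of $g_p$ is

$$\mathcal K_p=\{a\in\mathbb R^d:\ (a^\top z)(g_p^\top z)\ge0\ \text{ for all }z\in\{x_1,x_1',\dots,x_n,x_n'\}\}.$$

A *network* is a finite sum $f=\sum_jc_j\rho_{a_j}$ with $a_j\in\mathbb S$. The *weight* of this representation is $\Omega(f)=\sum_j|c_j|$. The network is *admissible* if every $a_j$ lies in some $\mathcal K_p$, and *feasible* if in addition $\max_i|(\Delta f)_i|\le M$. We study

$$\widehat r\in\underset{f\ \mathrm{feasible}}{\arg\min}\ \frac1n\sum_{i=1}^n\log\big(1+e^{-Y_i(\Delta f)_i}\big)+\lambda\Omega(f),\qquad \widehat\eta_\lambda=\Delta\widehat r. \tag{1}$$

Merging neurons with the same cone and output sign preserves the margins and does not increase the weight. Hence equation 1 is the convex estimator of Anonymous (2026), with repeated patterns merged. The fitted margins are unique by strict convexity.

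Almost surely, $g_p$ is interior to $\mathcal K_p$. For large $T$, the admissible network

$$\sum_{p=1}^s\big(\rho_{u_p+Tg_p}-T\rho_{g_p}\big) \tag{2}$$

therefore equals $r^\star$ on the sample. In particular, $\eta^\star$ belongs to the class $\mathcal G_{s,M}$ of that work, which consists of the feasible margin vectors that use at most $s$ cones. The model is exactly realizable.

## 3 Theoretical analysis

Define

$$\epsilon_n=n^{-\frac{d+2}{4d-1}},\qquad \omega=P^{-1/D}+\epsilon_n,\qquad N=\min\{P,n\omega\},\qquad \lambda_K=n^{-1/2}K^{-3/(2D)}.$$

Fix $\delta\in(0,1)$. All constants depend only on $(d,s,M,B,\delta)$, and on $\alpha$ where Assumption 3 is used. Probabilities are over the design, the directions and the labels.

### 3.1 Lower bound for every calibration

**Theorem 1** (Estimation lower bound). *Suppose Assumptions 1–3 hold. There are constants $c,C_1,n_0,P_0>0$ such that, for $n\ge n_0$ and $P_0\le P\le\infty$, with probability at least $1-\delta$,*

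$$\inf_{\lambda\ge0}\|\widehat\eta_\lambda-\eta^\star\|_n^2\ge c\min\Big\{\frac Pn,\ \omega\Big\}\qquad\text{and}\qquad\inf_{\lambda\ge C_1\lambda_N}\|\widehat\eta_\lambda-\eta^\star\|_n^2\ge c\,\omega .$$

The infimum is taken after the data are drawn, so the bound covers cross-validation and tuning that knows $\eta^\star$. The calibrations in Theorems 2 and 3 of Anonymous (2026) exceed $n^{-1/2}$, and hence exceed $C_1\lambda_N$ for large $n$ and $P$. With those calibrations and any fixed, sufficiently large $P$, the error does not tend to zero.

**Remark 1.** *There is no contradiction with those theorems. By Lemma 1 below, unit vectors in $\mathcal K_1$ lie within $\theta_n=O(\log n/n)$ of $g_1$. If a unit vector $e\perp g_1$ equals $v-w$ with $v,w\in\mathcal K_1$, then $1=e^\top(v-w)\le\theta_n(\|v\|_2+\|w\|_2)$. Testing either restricted eigenvalue condition on this single block shows that its constant is at most $4\theta_n^2$, so the resulting upper bounds diverge. The fully synthetic rewards in that work have $u_p$ parallel to $g_p$, which is the case that Assumption 3 excludes.*

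### 3.2 Matching upper bound

**Theorem 2** (Estimation upper bound). *Suppose Assumptions 1 and 2 hold. Choose $\lambda=0$ if $P\le n\omega$, and $\lambda=C_1\lambda_N$ otherwise. There is a constant $C$ such that, for $n\ge n_0$ and $P_0\le P\le\infty$, with probability at least $1-\delta$,*

$$\|\widehat\eta_\lambda-\eta^\star\|_n^2\le C\min\Big\{\frac Pn,\ \omega\Big\}.$$

Under Assumptions 1–3, the two theorems give three regimes, with no logarithmic gap.

| Number of sampled directions | Order of the optimally tuned error |
|---|---|
| $P_0\le P\le n^{1-1/d}$ | $P/n$ |
| $n^{1-1/d}\le P\le n^{(d-1)(d+2)/(4d-1)}$ | $P^{-1/(d-1)}$ |
| Larger $P$, including $P=\infty$ | $n^{-(d+2)/(4d-1)}$ |

The peak has height $n^{-1/d}$ and occurs while the number of coefficients is still $o(n)$.

The following picture guides the proofs. Reproducing a jump with squared error $w$ requires neurons within distance $w$ of $g_1$, with total weight about $1/w$. The other sampled directions come no closer than about $P^{-1/D}$, and the cone $\mathcal K_1$ is too narrow to be used cheaply. The penalty permits weight $1/w$ only if $\lambda\lesssim w^2$. But at $\lambda\asymp\lambda_K$, the estimator fits noise in about $\min\{K,P\}$ dimensions. Solving $w=K/n$ and $w^2=\lambda_K$ gives $w=\epsilon_n$.

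### 3.3 Comparison with the minimax rate

The slow rate comes from the estimator, as the following standard bound shows.

**Proposition 1** (Cardinality-constrained benchmark). *Suppose Assumptions 1 and 2 hold, and let $\widetilde\eta$ minimize the logistic loss over $\mathcal G_{s,M}$. For $n\ge n_0$ and $P\ge P_0$, with probability at least $1-\delta$,*

$$\|\widetilde\eta-\eta^\star\|_n^2\le C\log(\min\{P,n\})/n.$$

When $P=\infty$, the cones almost surely cover $\mathbb R^d$. This gives a statement about the original neural objective.

**Corollary 1** (Weight decay on two neurons). *Let the pairs satisfy Assumption 1, and draw $g\sim\nu$ independently. Let $u=u(g)\perp g$ have norm $M/4$, and take the reward $\rho_{u+n^2g}-\rho_{n^2g}$, which is bounded by $M/4$ on $\mathbb S$. Let $\widehat\eta_\lambda$ be the margins of a global minimizer of the weight-decayed logistic loss over bias-free two-layer ReLU networks of width $m\ge n+1$, with training margins in $[-M,M]$. For large $n$, with probability at least $1-\delta$,*

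$$c\,n^{-\frac{d+2}{4d-1}}\le\inf_{\lambda\ge0}\|\widehat\eta_\lambda-\eta^\star\|_n^2\le C\,n^{-\frac{d+2}{4d-1}}.$$

The exponent is $2/5$ at $d=4$ and decreases to $1/4$. For targets of bounded weight and arbitrary width, the known exponent $(d+2)/(2d+1)$ always exceeds $1/2$.

## 4 CONCLUSION

For spherical designs with bounded densities in fixed dimension $d\ge4$, we determined the optimally tuned in-sample error of convex neural preference learning on sparse rewards with a non-aligned block. Any penalty strong enough to suppress the noise also smooths out the jump that such a block represents. Three cases remain open: growing dimension, dimensions two and three, and rewards whose blocks are all aligned.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A states the published results that are used, and Appendices B–E contain the proofs.

## A Additional notation and cited results

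### A.1 Conventions and the optimality condition

An event is *likely* if it has probability at least $1-\delta$ for suitable constants and all large $n,P$. We intersect a bounded number of likely events, none of which depends on $\lambda$. Rescaling $\delta$ then gives the stated probabilities.

Write $L=\log n$ and $\beta=(D+3)/(2D)$, so that $\lambda_KK^\beta=\sqrt{K/n}$. Direct calculation gives $n^{-2/5}\le\epsilon_n\le n^{-1/d}$ and $\lambda_{n\epsilon_n}=\epsilon_n^2$. Consequently,

$$\min\{P,n^{3/5}\}\le N\le2n^{1-1/d},\qquad \omega\le3N^{-1/D},\qquad \lambda_N\le\omega^{3/2}\sqrt{N/n}\le\omega^2. \tag{3}$$

For the upper bound on $N$, note that $P>n^{1-1/d}$ implies $\omega\le2n^{-1/d}$. That bound and $N\le P$ give the second claim. For the third, use $P^{-1/D}\le\omega$ if $N=P$, and $\lambda_{n\omega}\le\epsilon_n^2\le\omega^2$ if $N=n\omega$.

Call $K$ *moderate* if $1\le K\le n^{1-1/d}L^2$. Since $d\ge4$, a moderate $K$ satisfies $\lambda_K\ge n^{-7/8}/L$.

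Abbreviate $\widehat\eta=\widehat\eta_\lambda$, and set

$$\mathcal E=\|\widehat\eta-\eta^\star\|_n,\quad \zeta_i=\mathbf 1\{Y_i=1\}-\sigma(\eta_i^\star),\quad b=\sigma(\widehat\eta)-\sigma(\eta^\star),\quad \mu=\sigma(M)\sigma(-M).$$

Then $\|b\|_n\le\mathcal E$ and $\langle b,\widehat\eta-\eta^\star\rangle_n\ge\mu\mathcal E^2$. For every feasible network $h$, comparing $\widehat r$ with $(1-t)\widehat r+th$ as $t\downarrow0$ gives

$$\langle\zeta-b,\Delta h-\widehat\eta\rangle_n\le\lambda[\Omega(h)-\Omega(\widehat r)]. \tag{4}$$

Every network $f$ is $\Omega(f)$-Lipschitz and bounded by $\Omega(f)$ on $\mathbb S$.

### A.2 Cited results

Besides the Hoeffding and Dudley inequalities and Maurey's sampling argument (Vershynin, 2018), we use five results.

**(R1) Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Let $Q_n$ be the empirical law of the pairs, and consider a class of sets with growth function $\mathsf S$. With probability at least $1-8e^{-t}$, for all $A$ in the class, each of $Q(A)$ and $Q_n(A)$ is at most twice the other plus $4[\log\mathsf S(2n)+t]/n$.

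**(R2) Hanson–Wright inequality** (Rudelson & Vershynin, 2013). Condition on the design and the directions. For a fixed orthogonal projection $\Pi$ of rank $m$, the variable $\|\Pi\zeta\|_2^2$ has mean in $[\mu m,m]$. It deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/m,t\})$.

**(R3) Matrix Chernoff bound** (Tropp, 2012). Take $n$ i.i.d. vectors in $\mathbb R^K$ with second-moment matrix $I$ and squared norm at most $A$. Their empirical second-moment matrix is at least $I/2$, except with probability $Ke^{-n/(8A)}$.

**(R4) ReLU multipliers** (Bach, 2017, Appendix D). A spherical harmonic $H$ of even degree $l$ satisfies $\int\rho_aH\,d\nu=m_lH(a)$ for $a\in\mathbb S$, where $|m_l|\ge c(1+l)^{-(D+3)/2}$.

**(R5) Zonoid approximation** (Matoušek, 1996; Siegel, 2023, Theorem 1). For a probability measure $\pi$ on $\mathbb S$, the function $x\mapsto\int|a^\top x|\,d\pi(a)$ is uniformly within $Ck^{-\beta}$ of the same function for a probability measure on $k$ points. Since $t_+=(t+|t|)/2$, any network of weight at most $V$ is uniformly within $t$ of a network with at most $C[1+(V/t)^{1/\beta}]$ neurons.

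## B Technical lemmas

**Lemma 1** (Slabs and cones). *For some $\theta_n=CL/n$, the following is likely. Every slab $\{z:|a^\top z|\le t\}$ with $a\in\mathbb S$ and $t\ge\theta_n$ contains at most $Ctn$ design points. Any two unit vectors in the same cone are within distance $\theta_n$.*

*Proof.* A slab has $\nu$-measure at most $Ct$. For unit vectors $a,a'$, the wedge $\{z:a^\top z>0>a'^\top z\}$ has measure at least $c\|a-a'\|_2$, and it contains no design point if $a,a'$ share a cone. Both classes have polynomial growth functions, so (R1) proves both claims. □

**Lemma 2** (Comparison network). *It is likely that there is an admissible network $f_0$ with*

$$\sup_{\mathbb S}|f_0|\le3M/8,\qquad\Omega(f_0)\le C/\omega,\qquad\|\Delta f_0-\eta^\star\|_n^2\le C\omega.$$

*Proof.* Let $\theta=C'\omega$ and $T=M/(64s\theta)$. For large $n$ and $P$, we have $\theta\le1$ and $T\ge M$. Fix $p\le s$, and put $v=u_p+Tg_p$ and $\bar v=v/\|v\|_2$. The function $\rho_v-T\rho_{g_p}$ is bounded by $\|u_p\|_2$, and it equals $r_p$ when $|g_p^\top x|>\|u_p\|_2/T$.

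Divide the cap of radius $\theta$ around $\bar v$ into $2^D$ sectors, according to the orthants of the hyperplane orthogonal to $\bar v$. A sector misses all of $g_{s+1},\dots,g_P$ with probability at most $\exp[-c(P-s)\theta^D]$. For large $C'$, it is likely that every sector is hit, for every $p\le s$.

A set meeting every orthant contains zero in its convex hull. Thus $v=\sum_qc_qg_q$, with $c_q\ge0$ and $\|g_q-\bar v\|_2\le\theta$. Since $g_q^\top\bar v\ge1/2$, we have $\sum_qc_q\le4T$. The functions $\sum_qc_q\rho_{g_q}$ and $\rho_v$ agree when $|\bar v^\top x|>\theta$. Otherwise both lie in $[0,8T\theta]$.

Let $f_0$ be the sum over $p\le s$ of $\sum_qc_q\rho_{g_q}-T\rho_{g_p}$. It is bounded by $M/4+8sT\theta=3M/8$ and has weight at most $5sT$. It differs from $r^\star$ only on $2s$ slabs of width $O(\omega)$, so Lemma 1 gives the last bound. □

The next proof adapts the multiscale covering arguments of Carl et al. (1999) and Siegel & Xu (2024) to the empirical norm.

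**Lemma 3** (Noise bounds). *(a) For each moderate $K$, it is likely that all networks $f$ satisfy*

$$\langle\zeta,\Delta f\rangle_n\le C\big[\sqrt{K/n}\,\|\Delta f\|_n+\lambda_K\Omega(f)\big],$$

*where $C$ does not depend on $K$.*

*(b) If $P<\infty$, it is likely that all admissible $f$ satisfy $\langle\zeta,\Delta f\rangle_n\le C\sqrt{P/n}\,\|\Delta f\|_n$.*

*Proof.* Admissible margins lie in a subspace of dimension at most $dP$, so (b) follows from (R2). For (a), work on the event of Lemma 1.

First, we decompose a neuron across scales. For each $j\ge0$ with $2^{-j}\ge\theta_n$, take a maximal $2^{-j}$-separated subset of $\mathbb S$. Let $a_j$ be its point nearest to $a\in\mathbb S$. Put $\rho_a^j(x)=a^\top x\,\mathbf 1\{a_j^\top x\ge0\}$ and $\rho_a^{-1}=0$. The difference $\rho_a^j-\rho_a$ is bounded by $2^{-j}$ and supported on $|a^\top x|\le2^{-j}$. Hence

$$\|\Delta(\rho_a^j-\rho_a^{j-1})\|_n\le C2^{-3j/2}.$$

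This increment lies in a subspace of dimension at most $d$ determined by $(a_j,a_{j-1})$. These two points are within $3\cdot2^{-j}$ of each other, so there are at most $C2^{jD}$ such subspaces. Collect orthonormal bases of them into a list $G_j$ of $\lceil C2^{jD}\rceil$ unit vectors, allowing repetitions. Whenever $\Omega(f)\le1$, we obtain

$$\Delta f=y+e,\qquad\|e\|_\infty\le4\theta_n,\qquad y\in\mathcal H:=C\sum_j2^{-3j/2}\operatorname{conv}(\pm G_j).$$

Second, we cover $\mathcal H$. By Maurey's argument, the symmetric convex hull of $m$ unit vectors has a $k^{-1/2}$-net of log-cardinality at most $k\log(e+2em/k)$. Taking $k=m$ and subdividing each ball gives, for $t\le1$, a $tm^{-1/2}$-net of log-cardinality at most $Cm\log(3/t)$.

Fix an integer $J\ge0$, and cover $2^{-3j/2}\operatorname{conv}(\pm G_j)$ at radius $2^{-J(D+3)/2-|j-J|}$.

- For $j\le J$, the second net has log-cardinality at most $C2^{jD}(1+J-j)$.
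- For $J<j\le J(D+1)$, the first net with $k=2^{JD-(j-J)}$ has log-cardinality at most $Ck(j-J)$.
- For larger $j$, one ball suffices.

The radii sum to $O(2^{-J(D+3)/2})$ and the log-cardinalities sum to $O(2^{JD})$. Thus $\mathcal H$ has metric entropy at most $C\varepsilon^{-2D/(D+3)}$ at radius $\varepsilon$.

Finally, by homogeneity it suffices to consider $f$ for which the bracket in (a) is at most one. Then $\Delta f=y+e$, where $y\in\mathcal H/\lambda_K$, $\|e\|_\infty\le4\theta_n/\lambda_K\le1$, and $\|y\|_n\le2\sqrt{n/K}$. Dudley's inequality bounds the expected supremum of $\langle\zeta,y\rangle_n$ by

$$\frac C{\sqrt n}\int_0^{2\sqrt{n/K}}(\lambda_K\varepsilon)^{-D/(D+3)}\,d\varepsilon\le C.$$

Since $\langle\zeta,e\rangle_n\le1$, Markov's inequality completes the proof. □

**Lemma 4** (Oracle inequality). *For a suitable $C_1$, it is likely that all $\lambda\ge C_1\lambda_N$ satisfy*

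$$\mathcal E^2+\lambda\Omega(\widehat r)\le C(\omega+\lambda/\omega).$$

*Proof.* Apply equation 4 with $h=f_0$, and Lemma 3(a) with $K=N$ and $f=\widehat r-f_0$. Choose $C_1$ to be twice the constant in that lemma. Since $N/n\le\omega$,

$$\mu\mathcal E^2-C\mathcal E\sqrt\omega+\lambda\Omega(\widehat r)\le\lambda\Omega(f_0)+C\sqrt\omega(\mathcal E+\sqrt\omega)+\frac\lambda2[\Omega(\widehat r)+\Omega(f_0)].$$

The claim follows from $\Omega(f_0)\le C/\omega$ and Young's inequality. □

The next lemma supplies many directions in which the estimator can fit noise cheaply. Its use of spherical harmonics is in the spirit of Bourgain et al. (1989).

**Lemma 5** (A subspace of light networks). *There is $c_0>0$ such that, for each moderate integer $K\le c_0P$, the following is likely. There is a $K$-dimensional space $E_K$ of admissible networks, determined by the directions alone, such that every $f\in E_K$ satisfies*

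$$\Omega(f)\le C_2K^\beta\|\Delta f\|_n,\qquad \sup_{\mathbb S}|f|^2\le C_2K^{\frac{D+3}{D+2}}\|\Delta f\|_n^2.$$

*The constant $C_2$ does not depend on $K$.*

*Proof.* Choose $\ell=cK^{-1/D}$ so that $2(K+1)$ caps of radius $\ell$ have total measure at most $1/2$. Scan the directions, keeping one whenever it is farther than $\ell$ from all previously kept directions and their negatives. Keeping $K+1$ directions $a_0,\dots,a_K$ takes at most $4K$ draws in expectation. For small $c_0$, success is therefore likely. Set

$$E_K=\Big\{\sum_jv_j\rho_{a_j}:\ \sum_jv_j=0\Big\}.$$

Fix $f\in E_K$ with coefficient vector $v$. Let $\vartheta$ be smooth, with $\vartheta(0)=1$ and $\vartheta(t)=0$ for $t\ge1/16$. Define the even function

$$H(a)=\sum_jv_j\,\vartheta\big([1-(a^\top a_j)^2]/\ell^2\big).$$

The summands have disjoint supports, and $H(a_j)=v_j$. For every even integer $k\ge0$, the order-$k$ Sobolev norm of $H$ is at most $C_k\ell^{D/2-k}\|v\|_2$. Interpolation extends this bound to $k=(D+3)/2$.

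By (R4), there is a function $G$ with $\int\rho_aG\,d\nu=H(a)$ and $\|G\|_{L^2(\nu)}\le C\ell^{-3/2}\|v\|_2$. Thus

$$\|v\|_2^2=\int fG\,d\nu\le C\ell^{-3/2}\|v\|_2\|f\|_{L^2(\nu)}.$$

It follows that $\dim E_K=K$ and $\Omega(f)\le\sqrt{K+1}\,\|v\|_2\le CK^\beta\|f\|_{L^2(\nu)}$.

Let $A=\sup_{\mathbb S}|f|\le\Omega(f)$. The Lipschitz bound gives $|f|\ge A/2$ on a cap of radius $A/(2\Omega(f))$. Hence $A^{D+2}\le C\Omega(f)^D\|f\|_{L^2(\nu)}^2$, and so

$$A^2\le CK^{\frac{D+3}{D+2}}\|f\|^2_{L^2(\nu)}.$$

It remains to pass to the empirical norm. Since $\sum_jv_j=0$, we have $\int f\,d\nu=0$, and therefore $\|\Delta f\|_{L^2(Q)}^2\ge(2/B)\|f\|_{L^2(\nu)}^2$. The vector formed by an $L^2(Q)$-orthonormal basis of $\Delta E_K$ thus has squared norm at most $CK^{(D+3)/(D+2)}$ at every pair. This is at most $n^{1-c}$, because $K$ is moderate and $D(D+3)<(D+1)(D+2)$. By (R3), it is likely that $\|f\|_{L^2(\nu)}\le C\|\Delta f\|_n$ on all of $E_K$. □

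The last lemma detects the jump while vanishing exactly on all neurons away from $\pm g_1$.

**Lemma 6** (A test function for the jump). *Suppose Assumption 3 holds and $0<w\le1$. There is a function $\psi$ on $\mathbb S$, determined by $(w,g_1,u_1)$, with*

$$|\psi|\le C,\qquad\int|\psi|\,d\nu\le Cw,\qquad\int\psi\,d\nu=0,$$

*such that $\Lambda(f)=\int\psi f\,d\nu$ satisfies*

$$|\Lambda(r_1)|\ge cw,\qquad|\Lambda(\rho_a)|\le Cw\|a^\perp\|_2\,\mathbf 1\{\|a^\perp\|_2<w\}\quad\text{for all }a\in\mathbb S.$$

*Proof.* Write points of $\mathbb R^d$ as $tg_1+\xi$ with $\xi\perp g_1$, and let $e=u_1^\perp/\|u_1^\perp\|_2$. Let $\chi$ be the Legendre polynomial of degree $2D+5$ on $[-1,1]$, extended by zero. It is orthogonal to polynomials of lower degree, and $\int_0^1\chi\ne0$, as for every Legendre polynomial of odd degree. Define

$$\Psi(tg_1+\xi)=\chi(t/w)\,(e^\top\xi)\,W(\xi),\qquad W(\xi)=(1-\|\xi\|_2^2)_+^{(D+1)/2}.$$

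For positively homogeneous $f$ of degree one, polar coordinates give $\int_{\mathbb R^d}\Psi f=\int\psi f\,d\nu$, where

$$\psi(x)=|\mathbb S|\int_0^\infty\Psi(rx)\,r^d\,dr.$$

The integrand vanishes unless $r\le\min\{2,w/|g_1^\top x|\}$. Hence $|\psi(x)|\le C\min\{1,w/|g_1^\top x|\}^{d+1}$, which gives both size bounds. The mean is zero because $\psi$ is odd in $\xi$.

Oddness also shows that functions of $t$ alone integrate to zero against $\Psi$. Therefore

$$\Lambda(r_1)=w\|u_1^\perp\|_2\int_0^1\chi\cdot\int(e^\top\xi)^2W(\xi)\,d\xi.$$

Put $a_0=a^\top g_1$ and $a_1=\|a^\perp\|_2$. Subtracting $(a_0t)_+$ from $\rho_a$ gives $|\Lambda(\rho_a)|\le Cwa_1$.

Now suppose $a_1\ge w$. Every one-dimensional marginal of $W$ is proportional to $(1-y^2)_+^D$. By symmetry, the integral of $(e^\top\xi)W(\xi)\rho_a(tg_1+\xi)$ over $\xi$ is a multiple, not depending on $t$, of

$$\int_{-a_0t/a_1}^1y(1-y^2)^D(a_0t+a_1y)\,dy\qquad\text{for }|t|\le w.$$

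Here the lower limit stays in $[-1,1]$. The expression is a polynomial in $t$ of degree at most $2D+3$, so $\Lambda(\rho_a)=0$. □

## C Proof of Theorem 1

*Proof.* We treat large and small regularization levels separately.

**Part 1. Large penalties remove the jump.** Suppose $\lambda\ge C_1\lambda_N$. Lemma 4 and equation 3 give

$$\Omega(\widehat r)\le V:=C\omega/\lambda_N,\qquad1\le V\le n.$$

Let $w=c'\omega$ for a small constant $c'$, and take $\Lambda$ from Lemma 6.

For $p\ne1$, we have $\mathbb P(\|g_p^\perp\|_2\le2w)\le Cw^D$. It is therefore likely that $\|g_p^\perp\|_2>2w$ for $2\le p\le s$. Each such $r_p$ is the bounded almost-everywhere limit of $\rho_{u_p+Tg_p}-T\rho_{g_p}$ as $T\to\infty$, so $\Lambda(r_p)=0$. Hence $|\Lambda(r^\star)|\ge cw$, with $c$ independent of $c'$.

We next bound $\Lambda(\widehat r)$.

- If $P^{-1/D}\le\epsilon_n$, then $\omega\le2\epsilon_n$ and $\lambda_N\ge\lambda_{2n\epsilon_n}\ge c\omega^2$. Thus $V\le C/\omega$, and $|\Lambda(\widehat r)|\le Cw^2V\le Cc'w$.
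- If $P^{-1/D}>\epsilon_n$, then $Pw^D\le(2c')^D$. It is likely that $\|g_p^\perp\|_2>2w$ for all $p\ne1$. Since $\theta_n\le w$, Lemma 1 shows that an admissible neuron with $\|a^\perp\|_2<w$ lies in $\mathcal K_1$, and so has $\|a^\perp\|_2\le\theta_n$. Thus $|\Lambda(\widehat r)|\le Cw\theta_nV=o(w)$.

Fix $c'$ small enough. In both cases $|\Lambda(\widehat r-r^\star)|\ge cw$. Let $F=\Delta(\widehat r-r^\star)$ as a function on pairs, and regard $\psi$ as a function of the first coordinate. Since $\psi$ has mean zero, Assumption 1 gives

$$cw\le\Big|\iint\psi F\,d\nu\,d\nu\Big|\le B\,Q(|\psi F|). \tag{5}$$

We now transfer this bound to the sample. This requires care because $F$ may be large between design points. Consider the sets

$$\{|\psi|>y,\ |\Delta f-\Delta r^\star|>t\},$$

where $y,t>0$ and $f$ has at most $m$ neurons. On $2n$ pairs there are at most $n^{Cm}$ choices of activation patterns for $f$. Given these patterns, the condition on $f$ and $t$ is determined by $O(n)$ affine inequalities in $md+1$ variables. The growth function is therefore at most $n^{Cm}$. Both $\psi$ and $r^\star$ are independent of the design. By (R1) and a union bound over $m$, it is likely that $Q(A)\le2Q_n(A)+CmL/n$ for all these sets and all $m\ge1$.

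Let $q=1/\beta=2D/(D+3)$, and note that $q\ge1$. For each $t>0$, (R5) gives a network $f_t$ with at most $C[1+(V/t)^q]$ neurons and $\sup|\Delta f_t-\Delta\widehat r|\le t$. Since

$$\{|F|>3t\}\subseteq\{|\Delta f_t-\Delta r^\star|>2t\}\subseteq\{|F|>t\},$$

we obtain

$$Q(|\psi|>y,|F|>3t)\le2Q_n(|\psi|>y,|F|>t)+C[1+(V/t)^q]L/n.$$

Recall that $|\psi|\le C$ and $|F|\le2V+M$. Fix a constant $t_0\in(0,1)$, and integrate over $0<y<C$ and $t_0<t<V+M$. Bounding the contribution of $t\le t_0$ directly yields

$$Q(|\psi F|)\le3t_0Q|\psi|+6Q_n(|\psi F|)+C_{t_0}V^qL^2/n. \tag{6}$$

The last term is $o(w)$, because

$$V^q/n=C\omega^q(N/n)^{3/(D+3)}\le C\omega\,n^{-3/[d(D+3)]}.$$

Also $Q|\psi|\le Cw$. For small $t_0$, equations 5 and 6 thus give $Q_n(|\psi F|)\ge cw$.

By Markov's inequality, $Q_n(\psi^2)\le Cw$ is likely. The Cauchy–Schwarz inequality gives $\mathcal E^2=Q_n(F^2)\ge c\omega$. This proves the second assertion of the theorem.

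**Part 2. Small penalties fit the noise.** Suppose $0\le\lambda\le C_1\lambda_N$. Set $c_2=\sqrt\mu/(4C_2)$. Choose a constant $c_1\le\min\{c_0,1\}$ so small that $K=\lfloor c_1N\rfloor$ satisfies $C_1\lambda_N\le c_2\lambda_K$. By equation 3, we may assume that $K$ is as large as needed. It suffices to prove $\mathcal E^2\ge cK/n$.

We perturb the estimator in a direction correlated with the noise. Let $K'=\lceil K\log K\rceil$. The two cases below preserve the margin constraint in different ways.

*Case 1: $K'\le c_0P$ and $\lambda\le c_2\lambda_{K'}$.* The first condition rules out $N=P$ when $K$ is large. Hence $N\ge n^{3/5}$ and $\log K\ge L/2$.

Let $j=\lfloor c_3K'/L\rfloor$ for a small constant $c_3$, so that $cK\le j\le K'/2$. For $I\subseteq[n]$ of size $j$, let $\Pi_I$ be the orthogonal projection onto

$$\{\Delta f:\ f\in E_{K'},\ (\Delta f)_i=0\text{ for }i\in I\}.$$

By Lemma 5, this space has dimension at least $K'/2$. There are at most $e^{c_3K'}$ sets $I$. By (R2), for small $c_3$ it is likely that all of them satisfy

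$$z_I:=\|\Pi_I\zeta\|_n\ge\tfrac12\sqrt{\mu K'/n}.$$

If more than $j$ coordinates have $|\widehat\eta_i|=M$, then $\|\eta^\star\|_\infty\le M/2$ gives $\mathcal E^2\ge M^2j/(4n)$, as required.

Otherwise choose $I$ containing those coordinates, and take $\phi\in E_{K'}$ with $\Delta\phi=\Pi_I\zeta/z_I$. The network $\widehat r+t\phi$ is feasible for small $t>0$. Equation 4 and Lemma 5 give

$$z_I\le\mathcal E+\lambda\Omega(\phi)\le\mathcal E+c_2C_2\sqrt{K'/n}=\mathcal E+\tfrac14\sqrt{\mu K'/n}.$$

Thus $\mathcal E^2\ge\mu K'/(16n)$.

*Case 2: $K'>c_0P$ or $\lambda>c_2\lambda_{K'}$.* Put $y=\widehat\eta-\Delta f_0$. We have

$$\langle\zeta,y\rangle_n\le C\sqrt{K'/n}\,\|y\|_n+\lambda[\Omega(\widehat r)+\Omega(f_0)]. \tag{7}$$

If $K'>c_0P$, this follows from Lemma 3(b). Otherwise it follows from Lemma 3(a), applied at a sufficiently large constant multiple of $K'$.

Let $\Pi$ project onto $\Delta E_K$, and put $z=\|\Pi\zeta\|_n$. By (R2), $z\ge\frac12\sqrt{\mu K/n}$ is likely. Take $\phi\in E_K$ with $\Delta\phi=\Pi\zeta/z$, so that $\Omega(\phi)\le C_2K^\beta$.

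We first bound $\phi$ uniformly. If $e_1,\dots,e_K$ is a basis of $E_K$ with orthonormal margins, then

$$z\phi(x)=\sum_k\langle\zeta,\Delta e_k\rangle_n\,e_k(x),\qquad\sum_ke_k(x)^2\le C_2K^{\frac{D+3}{D+2}}.$$

Apply Hoeffding's inequality on a $K^{-\beta}$-net of $\mathbb S$, which has $K^{O(1)}$ points, and extend by the Lipschitz bound. It is likely that

$$\sup_{\mathbb S}|\phi|\le CK^{1/(2D+4)}\sqrt{\log K}.$$

Set $\tau=K^{-1/(2D+2)}$. For large $K$, we have $\tau\sup|\phi|\le M/8$, so $h=f_0+\tau\phi$ is feasible.

We may assume $\mathcal E\le\sqrt{K/n}$, since otherwise the claim holds. Then $\|b\|_n\le\sqrt{K/n}$ and $\|y\|_n\le C\sqrt\omega$. Substitute $h$ into equation 4 and use equation 7. The terms in $\Omega(\widehat r)$ cancel, leaving

$$\tau z\le\tau\mathcal E+\tau\lambda\Omega(\phi)+C\sqrt{\omega K'/n}+2\lambda\Omega(f_0).$$

Here $\lambda\Omega(\phi)\le\frac14\sqrt{\mu K/n}$. By equation 3, $\lambda\Omega(f_0)\le C\lambda_N/\omega\le C\sqrt{\omega K/n}$. Dividing by $\tau$ gives

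$$\mathcal E\ge\Big(\frac{\sqrt\mu}4-\frac{C\sqrt{\omega\log K}}\tau\Big)\sqrt{K/n}.$$

Finally, $\omega\le3K^{-1/D}$ implies $\sqrt{\omega\log K}/\tau\to0$ as $K\to\infty$. Hence $\mathcal E^2\ge cK/n$.

Since $K/n\ge c\min\{P/n,\omega\}$, Parts 1 and 2 prove the theorem. □

## D Proof of Theorem 2

*Proof.* If $P\le n\omega$, take $\lambda=0$ and apply equation 4 to the network in equation 2. With Lemma 3(b), this gives

$$\mu\mathcal E^2\le\langle\zeta,\widehat\eta-\eta^\star\rangle_n\le C\sqrt{P/n}\,\mathcal E.$$

Thus $\mathcal E^2\le CP/n$. If $P>n\omega$, take $\lambda=C_1\lambda_N$. Lemma 4 and $\lambda_N\le\omega^2$ give $\mathcal E^2\le C\omega$. □

## E Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* The logistic loss has curvature at least $\mu$ on $[-M,M]$, and $\eta^\star\in\mathcal G_{s,M}$. Hence

$$\frac\mu2\|\widetilde\eta-\eta^\star\|_n^2\le\langle\zeta,\widetilde\eta-\eta^\star\rangle_n.$$

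There are at most $P'=\min\{P,(2n+1)^d\}$ distinct cones. The vector $\widetilde\eta-\eta^\star$ therefore lies in one of at most $(P')^s$ subspaces of dimension at most $2sd$. By (R2) and a union bound, it is likely that the projection of $\zeta$ onto each has squared empirical norm at most $C\log(\min\{P,n\})/n$. The Cauchy–Schwarz inequality completes the proof. □

*Proof of Corollary 1.* Optimizing weight decay over the rescaling of each neuron gives the penalty $\lambda\Omega$ (Pilanci & Ergen, 2020). By Carathéodory's theorem, the margins of any network can be realized by $n+1$ neurons of no greater weight. A global minimizer therefore solves equation 1 with $P=\infty$.

The stated reward equals $u^\top x\,\mathbf 1\{g^\top x\ge0\}$ outside the slab $|g^\top x|\le M/(4n^2)$. With probability $1-O(1/n)$, this slab contains no design point, and the two rewards then have the same margins and label distribution. Apply Theorems 1 and 2 with $s=1$, $g_1=g$, $\alpha=M/4$ and $P=\infty$. □
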